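# Sharp three-rank Grothendieck inequalities and the advantage of complex over real qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constants $K_G(d\mapsto n)$ compare the best values $s_d$ and $s_n$ that unit vectors of dimensions $d$ and $n$ give to a bilinear form. Here we compare three dimensions $k<n<d$, and ask how much can remain to be gained beyond $n$ when little was gained between $k$ and $n$. We prove that
$$(s_d-s_n)^2\leqslant\frac{4(d-n+k)}{(n-k)(d+2)}\,s_d\,(s_n-s_k),$$
and that the constant is optimal for every triple. We also determine all possible sequences of gains $s_{d+1}-s_d$. It follows that complex qubits can violate a correlation Bell inequality by an arbitrarily large multiple of the real-qubit violation, with twelve settings per party, and that this advantage is at most quadratic. For the ratio of the values themselves, we prove without a computer that $1.1049<K_G(3\mapsto2)<1.1156$, which improves both known bounds.

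## I. Introduction

Grothendieck's inequality [1] says that replacing signs by unit vectors increases the maximum of a bilinear form by at most a constant factor. Fixing the dimensions on both sides of the comparison gives the constants $K_G(d\mapsto n)$ [2–4]. Bounds have improved considerably of late, for finite orders [5] and for infinite order [6–8]. Yet Krivine's $K_G(2\mapsto1)=\sqrt2$ [2] is still the only nontrivial exact value.

In quantum information, dimensions one, two and three correspond to local models, real qubits and complex qubits [9, 10]. Designolle, Vértesi and Pokutta [5] accordingly read $K_G(3\mapsto2)$ as the advantage of complex over real qubits, and placed it between about $1.103$ and $1.1233$. A Bell test, however, is judged by its excess over the local bound. Can complex qubits also improve this excess only by a bounded factor?

This question involves three dimensions at once, and to our knowledge it has not been studied. Two-dimension estimates such as $K_G(\infty\mapsto n)=1+O(1/n)$ [4, 11] say nothing about it when the violation is small. The closest earlier result is qualitative: a rank-deficient local optimum of a factorised semidefinite programme is a global optimum [12, 13]. So if one extra dimension brings nothing, no further dimension helps.

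In this article, we find the sharp quantitative form of that statement for every triple of dimensions. The extremal instances are diagonally modified Gram matrices built on symmetric configurations like those of [5]. We then return to $K_G(3\mapsto2)$ and improve both bounds of [5] analytically.

Section II fixes the notation. Section III proves the main theorem. Section IV treats $K_G(3\mapsto2)$ and the consequences for Bell nonlocality, and Section V lists what remains open.

## II. Preliminaries

For a real matrix $M$ of size $m_1\times m_2$, let
$$s_d=\mathrm{SDP}_d(M)=\max\Big\{\sum_{x,y}M_{xy}\langle a_x,b_y\rangle\ \Big|\ a_x,b_y\in S^{d-1}\Big\}.$$
This sequence is nondecreasing, and constant from $d=m_1+m_2$ on. We call its final value $s_\infty$. By definition, $K_G(d\mapsto n)$ is the supremum of $s_d/s_n$ over nonzero matrices of all sizes. We will use Haagerup's bound [14], [4, Theorem 1.1]:
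$$s_\infty\leqslant1.405\,s_2.\tag{1}$$

We also need a random linear map $G$ into $\mathbb R^r$. For $r<d<\infty$, let $G$ be $\sqrt{d/r}$ times the first $r$ rows of a Haar-random orthogonal $d\times d$ matrix. For $d=\infty$, let $G$ act on $\mathbb R^{m_1+m_2}$ with independent centred Gaussian entries of variance $1/r$.

For a unit vector $u$, the variable $Y=|Gu|^2$ has a rescaled beta or chi-squared law with mean one, and
$$\sigma^2:=\operatorname{Var}Y=\frac{2(d-r)}{r(d+2)},\qquad v:=\operatorname{Var}\sqrt Y=1-\frac{\gamma(r)}{\gamma(d)},\qquad\gamma(d)=\frac2d\left(\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\right)^2.\tag{2}$$
Here $\gamma$ increases to $1$, and formulas at $d=\infty$ are read as limits. For unit vectors $u,u'$ and any function $\phi$ for which the expectations exist,
$$\mathbb E\big[\phi(|Gu|^2)\langle Gu,Gu'\rangle\big]=\mathbb E[Y\phi(Y)]\,\langle u,u'\rangle.\tag{3}$$
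Indeed, the left side is linear in $u'$, and it vanishes for $u'\perp u$ by reflection symmetry.

## III. Exact constants for three ranks

We split the question into two parts.

**Problem 1.** Given $k<n<d$, how large can $s_d-s_n$ be when $s_n-s_k$ is small?

**Problem 2.** Do extra dimensions bring diminishing returns? More generally, which sequences of gains $s_{d+1}-s_d$ occur?

The first is answered by our main result.

**Theorem 1.** *Let $1\leqslant k<n<d\leqslant\infty$. Every real matrix satisfies*
$$(s_d-s_n)^2\leqslant C_{k,n,d}\;s_d\,(s_n-s_k),\qquad C_{k,n,d}=\frac{4(d-n+k)}{(n-k)(d+2)}.\tag{4}$$
*For every such triple, no smaller constant works.*

Throughout this section $r=n-k$, so that $C_{k,n,d}=2\sigma^2$. We prove the inequality, then its optimality, and then solve Problem 2.

### A. Adding random coordinates to a strategy

The idea is to keep an optimal $k$-dimensional strategy, and to fill the $r$ spare coordinates with a small random projection of an optimal $d$-dimensional one. The analysis borrows Rietz's extraction of the linear part [15] and a diagonal shift as in Nesterov [16]. Write
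$$g=s_d-s_n,\qquad\delta=s_n-s_k.$$
We may assume $g>0$.

**Proposition 1.** *If $2v\,(s_\infty-s_k)\leqslant g$, then (4) holds.*

*Proof.* Let $\hat M=\frac12\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. Semidefinite duality gives a diagonal matrix $\Lambda$ with trace $s_\infty$ and $\Lambda-\hat M\succeq0$. Conjugating by $\operatorname{diag}(I,-I)$ shows that $\Lambda+\hat M\succeq0$ too. Hence
$$[f,f']=\sum_{i,j}(\Lambda+\hat M)_{ij}\,\mathbb E\langle f_i,f'_j\rangle$$
is a positive semidefinite form on families of $m_1+m_2$ random vectors. For unit vectors, $[f,f]$ equals $s_\infty$ plus the expected value of the strategy $f$. Put $t_j=s_j+s_\infty$.

Let $(p_i)$ and $(u_i)$ be optimal strategies in dimensions $k$ and $d$. Set $\tau=g/(\sigma^2s_d)$, $A=t_k$ and $B=\tau t_d$. Define
$$h_i=\frac{(\sqrt A\,p_i,\ \sqrt B\,Gu_i)}{\sqrt{A+B|Gu_i|^2}}\in S^{n-1},\qquad\ell_i=(\alpha p_i,\ \beta Gu_i),$$
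where
$$\alpha=\mathbb E\frac{\sqrt A}{\sqrt{A+BY}},\qquad\beta=\mathbb E\frac{\sqrt B\,Y}{\sqrt{A+BY}}.$$
By (3), $[h-\ell,\ell]=0$. Therefore $t_n\geqslant[h,h]\geqslant[\ell,\ell]=\alpha^2t_k+\beta^2t_d$, and Cauchy–Schwarz gives
$$(1+\tau)t_n\geqslant\big(\alpha\sqrt A+\beta\sqrt B\big)^2=\big(\mathbb E\sqrt{A+BY}\big)^2=t_k+\tau t_d-V,$$
with $V=\operatorname{Var}\sqrt{A+BY}$. In other words,
$$\delta\geqslant\tau g-V.\tag{5}$$

To bound $V$, let $Y'$ be an independent copy of $Y$. The triangle inequality in the plane gives
$$\big(\sqrt{A+BY}+\sqrt{A+BY'}\big)^2\geqslant4A+B\big(\sqrt Y+\sqrt{Y'}\big)^2.$$
Consequently,
$$\big(\sqrt{A+BY}-\sqrt{A+BY'}\big)^2\leqslant B^2\left(\frac{4A}{(Y-Y')^2}+\frac B{(\sqrt Y-\sqrt{Y'})^2}\right)^{-1}.$$
The function $(x,y)\mapsto(4A/x+B/y)^{-1}$ is concave for $x,y>0$, so Jensen's inequality yields
$$V\leqslant\frac{B^2}{4A/\sigma^2+B/v}=\tau g\,\frac{t_d^2}{4s_dt_k+gt_d/v}.$$
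Finally, $2s_d\leqslant t_d$ and the hypothesis give
$$t_d^2-2s_dt_k=t_d(s_\infty-s_d)+2s_d(s_d-s_k)\leqslant t_d(s_\infty-s_k)\leqslant\frac{gt_d}{2v}.$$
Thus $V\leqslant\tau g/2$, and (5) gives $\delta\geqslant g^2/(2\sigma^2s_d)$. ∎

*Proof of inequality (4).* Suppose that (4) fails. We show that the hypothesis of Proposition 1 then holds, which is a contradiction. The argument is run first for $d=\infty$ and then for finite $d$.

Let $\omega=(d+2)/(d-r)\geqslant1$. Since $n\geqslant2$, (1) gives $g\leqslant s_d/3$. The failure of (4) then implies
$$\delta<\frac{r\omega g^2}{4s_d}\leqslant\frac{r\omega}{12}\,g.\tag{6}$$

Let $\rho=(s_\infty-s_n)/g\geqslant1$. We claim that $\rho\leqslant\frac23+\frac49\omega$. For $d=\infty$ this is clear, as $\rho=\omega=1$. For finite $d$, we combine (6) with inequality (4) for the triple $(k,n,\infty)$:
$$\rho^2\leqslant\frac{4s_\infty\delta}{rg^2}\leqslant\omega\frac{s_\infty}{s_d}=\omega\Big(1+(\rho-1)\frac g{s_d}\Big)\leqslant\omega\,\frac{\rho+2}3.$$
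Hence $\omega\geqslant3\rho^2/(\rho+2)\geqslant\frac94\rho-\frac32$, where the last step is equivalent to $(\rho-2)^2\geqslant0$. This proves the claim. Adding (6), we get
$$\frac{s_\infty-s_k}g\leqslant\Theta:=\frac23+\Big(\frac49+\frac r{12}\Big)\omega.$$
It remains to check that $2v\Theta\leqslant1$.

Suppose $r\geqslant2$, so that $d\geqslant4$. Even functions on $S^{d-1}$ satisfy the Poincaré inequality $\operatorname{Var}F\leqslant\mathbb E|\nabla F|^2/(2d)$. For fixed $G$, the function $F(u)=|Gu|$ has $|\nabla F|^2=d/r-F^2$. This gives
$$v\leqslant\frac{d-r}{2rd}\leqslant\frac3{4r\omega},$$
and the same bound holds in the limit $d=\infty$. Therefore
$$2v\Theta\leqslant\frac1{r\omega}+\frac2{3r}+\frac18\leqslant\frac{23}{24}.$$

Suppose $r=1$. Then $v$ increases with $d$, while $\Theta=\frac{43}{36}+\frac{19}{12(d-1)}$ decreases. In every column of Table I we have $2v\Theta<1$. ∎

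| $d$ | $3$ | $4$ | $5$ | $6$ to $9$ | $10$ to $\infty$ |
|---|---|---|---|---|---|
| largest $v$ | $\frac14$ | $1-\frac{64}{9\pi^2}$ | $\frac{19}{64}$ | $1-(\frac{105}{128})^2$ | $1-\frac2\pi$ |
| $v\leqslant$ | 0.250 | 0.280 | 0.297 | 0.328 | 0.364 |
| $\Theta\leqslant$ | 1.987 | 1.723 | 1.591 | 1.512 | 1.371 |

*Table I. The case $r=1$. Decimals are rounded up.*

### B. Optimal instances from spherical designs

A spherical 4-design is a finite subset of the sphere over which every polynomial of degree at most four has its spherical average. Such sets exist in every dimension [17]. Examples include the vertices of the icosahedron, the 24-cell and the 600-cell, and the roots of $E_6$, $E_7$ and $E_8$.

Let $d$ be finite and let $\mathcal U\subset S^{d-1}$ be a 4-design. Let $\mathcal P\subset S^{k-1}$ be a 4-design if $k\geqslant2$, and let $\mathcal P=\{1\}$ if $k=1$. Enumerate the $m$ points of $\mathcal P\times\mathcal U$ as $(p_x,u_x)$, and set
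$$M_{xy}=\frac{k\langle p_x,p_y\rangle+(1+\varepsilon)\,d\,\langle u_x,u_y\rangle}{m^2}-\frac\lambda m\,\mathbf 1_{x=y}.\tag{7}$$
The last term is the diagonal modification of Davie, Reeds, and Fishburn and Reeds [18]. The new feature is the competition between two Gram matrices, with the one of higher rank slightly favoured.

**Proposition 2.** *Fix $0\leqslant\lambda<\frac12$ and $k<n<d<\infty$. For all sufficiently small $\varepsilon>0$, the matrix (7) has $s_k=1-\lambda$ and $s_d=s_\infty=1-\lambda+\varepsilon$. Moreover, as $\varepsilon\to0$,*
$$s_n=1-\lambda+(1+o(1))\frac{\varepsilon^2}{\sigma^2}.$$

*Proof.* Here $\mathbb E$ is the average over $\mathcal P\times\mathcal U$, with associated inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$ on vector-valued functions. The coordinates of $\sqrt k\,p$ and $\sqrt d\,u$ form an orthonormal family. Let $\Pi_p$ and $\Pi_u$ be the projections onto their respective spans, and put $T=\Pi_p+(1+\varepsilon)\Pi_u$.

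A strategy $(a,b)$ has value $(a,(T-\lambda)b)$. The operator norm of $T-\lambda$ is $1-\lambda+\varepsilon$, and $a=b=u$ attains it. This gives $s_d$ and $s_\infty$. The strategy $a=b=p$ gives $s_k\geqslant1-\lambda$.

*Reduction to linear maps.* For $L=Ap+Bu$ with matrices $A$ and $B$, write $\alpha=\|Ap\|^2$ and $\beta=\|Bu\|^2$. Let $\theta=\varepsilon/(1+\varepsilon)$. Completing the square shows that, for every $h$,
$$(h,Th)\geqslant2(h,L)-\|L\|^2+\theta\beta,\qquad\text{with equality for }L=Th.\tag{8}$$

Let $j\in\{k,n\}$ and let $(a,b)$ be optimal in dimension $j$. Put $h=(a+b)/2$ and $h'=(a-b)/2$. Since $T\succeq0$ and $|h|^2+|h'|^2=1$,
$$s_j=(h,(T-\lambda)h)-(h',(T-\lambda)h')\leqslant(h,Th)-2\lambda\|h\|^2+\lambda.$$
Take $L=Th$ in (8), and bound $2\langle h,L\rangle-2\lambda|h|^2$ pointwise by its maximum over $|h|\leqslant1$. We obtain
$$0\leqslant s_j-(1-\lambda)\leqslant\theta\beta-\mathbb E\,\psi(|L|),\tag{9}$$
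where
$$\psi(t)=\begin{cases}(t-1)^2&\text{if }t\geqslant2\lambda,\\(1-2\lambda)\big(1-\frac{t^2}{2\lambda}\big)&\text{if }0\leqslant t<2\lambda.\end{cases}$$

The function $\psi$ is continuous, nonnegative, and zero only at $t=1$. Also $\|L\|\leqslant1+\varepsilon$, and the index set is finite and fixed. So (9) forces $|L|\to1$ uniformly as $\varepsilon\to0$, and hence
$$\mathbb E\,\psi(|L|)=\big(\tfrac14+o(1)\big)\,\mathbb E(|L|^2-1)^2.\tag{10}$$

*Use of the rank constraint.* The design property gives, with Frobenius norms,
$$\mathbb E(|L|^2-1)^2=(\alpha+\beta-1)^2+\frac{2\|A^TA-\alpha I\|_F^2}{k(k+2)}+\frac{2\|B^TB-\beta I\|_F^2}{d(d+2)}+\frac{4\|A^TB\|_F^2}{kd}.\tag{11}$$
All four terms tend to zero. As $B$ has rank at most $j<d$, we have $\|B^TB-\beta I\|_F\geqslant\beta$. Hence $\beta\to0$ and $A^TA\to I$. In particular, $A$ has rank $k$ for small $\varepsilon$.

Write $B=B_1+B_2$, where the columns of $B_1$ lie in the range of $A$ and those of $B_2$ are orthogonal to it. Put $\beta_1=\|B_1\|_F^2/d$. The last term of (11) is $(4+o(1))\beta_1/k$, so (9) and (10) give $\beta_1=O(\varepsilon\beta)$.

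If $j=k$, then $\beta_1=\beta$. This forces $\beta=0$ for small $\varepsilon$, and (9) gives $s_k=1-\lambda$.

If $j=n$, then $B^TB\succeq B_2^TB_2$, and the latter matrix has rank at most $r$ and trace $d(\beta-\beta_1)$. Thus
$$\|B^TB-\beta I\|_F^2\geqslant\frac{d^2(\beta-\beta_1)^2}r-d\beta^2=(1+o(1))\frac{d(d-r)}r\beta^2.$$
Inserting this in (9)–(11) gives
$$s_n-(1-\lambda)\leqslant\theta\beta-\big(\tfrac14+o(1)\big)\sigma^2\beta^2\leqslant(1+o(1))\frac{\varepsilon^2}{\sigma^2}.$$

*A matching strategy.* Fix any realisation of $G$ and take $L=(\sqrt{1-\beta}\,p,\sqrt\beta\,Gu)$ with $\beta=2\varepsilon/\sigma^2$. Then $\mathbb E(|L|^2-1)^2=\sigma^2\beta^2$. By (8), the strategy $a=b=L/|L|$ has value at least
$$1-\lambda+\theta\beta-\mathbb E(|L|-1)^2=1-\lambda+(1+o(1))\frac{\varepsilon^2}{\sigma^2}.\qquad∎$$

*Proof of optimality in Theorem 1.* For the matrices (7),
$$\frac{(s_d-s_n)^2}{s_d(s_n-s_k)}\longrightarrow\frac{\sigma^2}{1-\lambda}\qquad(\varepsilon\to0).$$
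Letting $\lambda\to\frac12$ gives $2\sigma^2=C_{k,n,d}$. These matrices have $s_d=s_\infty$, so letting $d$ grow settles the case $d=\infty$. ∎

After rescaling, we have also shown the following. Among matrices with $s_k=1$ and $s_d=1+\varepsilon$, the infimum of $s_n-1$ is $(1+o(1))\,\varepsilon^2/C_{k,n,d}$.

### C. All possible sequences of gains

There is no law of diminishing returns.

**Proposition 3.** *A sequence $(\Delta_j)_{j\geqslant1}$ equals $(s_{j+1}-s_j)_{j\geqslant1}$ for some real matrix if and only if it consists of finitely many positive terms followed by zeros.*

*Proof.* The sequence $s_j$ is eventually constant. If $\Delta_j=0$, then (4) for the triple $(j,j+1,\infty)$ gives $s_j=s_\infty$. This proves necessity, which also follows from [12, 13].

For sufficiency, fix $N\geqslant1$. Let $\mathcal C$ be the set of vectors $(\Delta_1,\dots,\Delta_N)$ coming from matrices with $s_{N+1}=s_\infty$. Each $s_j$ is positively homogeneous and additive under direct sums, so $\mathcal C$ is a convex cone.

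The matrix $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ has $s_1<s_2=s_\infty$, so $\mathcal C$ contains the basis vector $e_1$. For $2\leqslant j\leqslant N$, apply Proposition 2 to the triple $(1,j,j+1)$ and divide the matrix by $\varepsilon$. This shows that $e_j$ lies in the closure of $\mathcal C$. The closure is therefore the nonnegative orthant. A convex set in $\mathbb R^N$ contains the interior of its closure, so $\mathcal C$ contains every positive vector. ∎

## IV. Bounds on $K_G(3\mapsto2)$

### A. Earlier bounds

The best rigorous lower bound known to us is $32/(3\pi^2)\approx1.0808$ [3, 19]. In [5], a numerical solution of the Lasserre hierarchy raised it to about $1.103$.

The upper bound $1.1233\ldots$ of [5] comes from a Gram matrix $P$ of 406 lines. There, $0.8962\,P$ is approximated by a mixture of 7886 planar strategies, and a shrinking factor accounts for all other directions.

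We improve both ends of this interval. The two proofs are independent of Section III.

### B. Analytical lower bound

Let $\Pi_l$ be the projection onto spherical harmonics of degree $l$ on $S^2$, and let $\mathbb E$ be the spherical average. We use the operator $T=\Pi_1-\frac25\Pi_3$. Cubic corrections of this kind have been used for the infinite-order constants [6, 8] and, on spheres, for $K_G(d\mapsto1)$ [20].

**Proposition 4.** $K_G(3\mapsto2)\geqslant\dfrac{10240}{939\pi^2}>1.1049$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $a,b:S^2\to\mathbb C$ be measurable and unimodular. Put $h=(a+b)/2$ and $h'=(a-b)/2$. The function $\Pi_1h$ is a real-linear map $\mathbb R^3\to\mathbb C$. Choose spherical coordinates $(\vartheta,\varphi)$ whose polar axis lies in its kernel.

Direct integration gives
$$\Pi_1\mathrm e^{\pm i\varphi}=\tfrac{3\pi}8\sin\vartheta\,\mathrm e^{\pm i\varphi},\qquad\Pi_3\mathrm e^{\pm i\varphi}=\tfrac{21\pi}{256}\sin\vartheta\,(4-5\sin^2\vartheta)\,\mathrm e^{\pm i\varphi}.$$
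Hence $T\mathrm e^{\pm i\varphi}=W\mathrm e^{\pm i\varphi}$, where
$$W=\frac{3\pi}{640}\sin\vartheta\,(52+35\sin^2\vartheta),\qquad\mathbb EW=\frac{939\pi^2}{10240}.$$
Since $|h|^2+|h'|^2=1$,
$$\mathbb EW-\operatorname{Re}(a,Tb)=(h,(W-T)h)+(h',(W+T)h').\tag{12}$$
We show that both terms on the right are nonnegative.

By the choice of axis, $h=c_+\mathrm e^{i\varphi}+c_-\mathrm e^{-i\varphi}+f$ with $\Pi_1f=0$. The self-adjoint operator $W-T$ annihilates $\mathrm e^{\pm i\varphi}$. So the first term equals $\mathbb E[W|f|^2]+\frac25\|\Pi_3f\|^2\geqslant0$.

For the second term we prove $W+T\succeq0$. This operator commutes with rotations about the axis, so it suffices to test functions $f$ whose dependence on $\varphi$ is $\mathrm e^{ij\varphi}$. For $|j|>3$ we have $Tf=0$.

For $|j|=1,2,3$, let $H_j$ be the normalised harmonic of degree three and order $j$. The averages $\mathbb E[|H_j|^2/\sin\vartheta]$ equal $273\pi/512$, $210\pi/512$ and $175\pi/512$, respectively. As $W\geqslant\frac34\sin\vartheta$, we get $\mathbb E[|H_j|^2/W]<\frac52$. Cauchy–Schwarz then gives $\frac25\|\Pi_3f\|^2\leqslant\mathbb E[W|f|^2]$.

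For $j=0$, write the third Legendre polynomial as
$$P_3(\cos\vartheta)=F+\tfrac13\cos\vartheta,\qquad F=\tfrac1{24}(\cos\vartheta+15\cos3\vartheta).$$
Here $\|\Pi_3f\|^2=7|\mathbb E[fP_3]|^2$ and $\|\Pi_1f\|^2=3|\mathbb E[f\cos\vartheta]|^2$. By Cauchy–Schwarz,
$$\tfrac25\|\Pi_3f\|^2\leqslant\tfrac{14}5\Big(\mathbb E[F^2/W]+\tfrac1{27}\Big)\Big(\mathbb E[W|f|^2]+\|\Pi_1f\|^2\Big).$$
To evaluate the first bracket, we use the Poisson kernel
$$\frac{\sqrt{4524}}{52+35\sin^2\vartheta}=\sum_{l\in\mathbb Z}q^{|l|}\mathrm e^{2il\vartheta},\qquad q=\frac{\sqrt{87}-\sqrt{52}}{\sqrt{87}+\sqrt{52}}<0.128.$$
It gives
$$\mathbb E[F^2/W]=\frac{5\,(226+31q+30q^2+225q^3)}{54\sqrt{4524}}<0.318.$$
Since $0.318+\frac1{27}<\frac5{14}$, we conclude that $W+T\succeq0$.

By (12), planar strategies have value at most $\mathbb EW$. The three-dimensional strategy $a(u)=b(u)=u$ has value $1$. Now partition the sphere into small cells with indicators $\mathbf 1_x$, and set $M_{xy}=(\mathbf 1_x,T\mathbf 1_y)$. Then $s_2\leqslant\mathbb EW$, while $s_3\geqslant1-o(1)$ as the cells shrink. ∎

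### C. Analytical upper bound

We project at random and rotate the result by an angle that depends on its length. Rotations of this kind appear in [8, 21, 22]. The choice below makes the correlation exactly linear, with no preprocessing of the vectors.

**Proposition 5.** *Let $n$ be even and $n<d<\infty$. Let $Z=u_1^2+\dots+u_n^2$ for $u$ uniform on $S^{d-1}$. For every $w\in(0,1]$,*
$$\frac1{K_G(d\mapsto n)}\geqslant2\,\mathbb E\sqrt{wZ(1-wZ)}.\tag{13}$$
*In particular, $K_G(3\mapsto2)<1.1156$.*

*Proof.* Take $G$ as in Section II with $r=n$, and set
$$L(u)=\sqrt{wn/d}\;Gu,\qquad\tilde L(u)=\sqrt{1-|L(u)|^2}\,\frac{L(u)}{|L(u)|}.$$
Then $|L(u)|^2$ has the law of $wZ$, so $\tilde L(u)$ is almost surely defined. Let $J$ be an antisymmetric orthogonal $n\times n$ matrix, and let $\xi$ be an independent uniform sign. Round the vectors of the two sides to
$$a(u)=L(u)+\xi J\tilde L(u),\qquad b(u')=\tilde L(u')+\xi JL(u').$$
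These are unit vectors, because $L$ and $\tilde L$ are parallel. Averaging over $\xi$ and then using (3),
$$\mathbb E\langle a(u),b(u')\rangle=\mathbb E\langle L(u),\tilde L(u')\rangle+\mathbb E\langle\tilde L(u),L(u')\rangle=2\,\mathbb E\sqrt{wZ(1-wZ)}\;\langle u,u'\rangle.$$
Applying this to an optimal $d$-dimensional strategy proves (13).

For $d=3$ and $n=2$, we have $Z=\sin^2\vartheta$. With $w=16/25$, we get $\sqrt{1-wZ}=\frac45|1+\frac14\mathrm e^{2i\vartheta}|$. The right side of (13) becomes
$$\frac{16}{25}\int_0^\pi\sin^2\vartheta\,\big|1+\tfrac14\mathrm e^{2i\vartheta}\big|\,\mathrm d\vartheta=\frac{8\pi}{25}\sum_{j\geqslant0}c_j(c_j-c_{j+1}),\qquad c_j=\binom{1/2}{j}4^{-j}.$$
All terms of the sum are positive, and the first three give
$$\frac{8\pi}{25}\Big(\frac78+\frac{17}{1024}+\frac9{131072}\Big)>0.8964>\frac1{1.1156}.\qquad∎$$

Taking $w=\frac34$ for $d=4$ and $w=1$ for $d=6$ gives
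$$K_G(4\mapsto2)\leqslant\Big(\frac{2\pi}9+\frac{\sqrt3}{12}\Big)^{-1}<1.1870,\qquad K_G(6\mapsto2)\leqslant\frac4\pi<1.2733.$$

The proof also works for complex matrices. One takes $J=i$ and $L(u)=\sqrt w\,\langle u,e\rangle$, with $e$ a uniform complex unit vector. These two numbers therefore also bound the complex Grothendieck constants of orders two and three, improving König's bounds $1.2157$ and $1.2744$ [23].

### D. Consequences for Bell nonlocality

View $M$ as a correlation Bell expression. Its local bound is $s_1$ and its quantum bound is $s_\infty$ [9]. With traceless observables, its maxima over pairs of real and complex qubits are $s_2$ and $s_3$ [10, Eq. (16)].

Allowing arbitrary two-outcome measurements changes nothing. By convexity, it suffices to add the observables $\pm I$ and to consider a state $\cos\chi|00\rangle+\sin\chi|11\rangle$. Let $\xi,\xi'$ be random signs with means $\sin2\chi$ and $\cos2\chi$. Multiply the first two coordinates of Alice's Bloch vectors by $\xi$, and represent $\pm I$ on either side by $\pm\xi'e_3$. With Bob's observables transposed, the expected scalar products reproduce all the correlators. In the real case, the vectors stay in a plane.

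Now let $u_1,\dots,u_{12}$ be the vertices of the icosahedron, and take
$$M_{xy}=\frac{1+3(1+\varepsilon)\langle u_x,u_y\rangle}{144}.$$
For small $\varepsilon$, Proposition 2 gives
$$s_1=1,\qquad s_2=1+\big(\tfrac54+o(1)\big)\varepsilon^2,\qquad s_3=1+\varepsilon.$$
The ratio of the complex-qubit violation to the real-qubit violation is thus unbounded, which answers the question of Section I. Theorem 1 shows that the separation is never more than quadratic, with the exact coefficients given in Table II.

| Relative violation $\varepsilon$ reached with | Available resource | $(k,n,d)$ | Guaranteed relative violation |
|---|---|---|---|
| complex qubits | real qubits | $(1,2,3)$ | $(\frac58+o(1))\,\varepsilon^2$ |
| any quantum system | real qubits | $(1,2,\infty)$ | $(\frac14+o(1))\,\varepsilon^2$ |
| any quantum system | complex qubits | $(1,3,\infty)$ | $(\frac12+o(1))\,\varepsilon^2$ |

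*Table II. Violations relative to the local bound, as $\varepsilon\to0$. Every coefficient is optimal.*

The argument extends to any Hilbert space dimension. Let $Q_D$ be the largest value of $M$ with local spaces $\mathbb C^D$.

**Proposition 6.** *For all $M$ and $D$,*
$$(s_\infty-Q_{2D})^2\leqslant2\,s_\infty\,(Q_{2D}-Q_D).$$
*So one more entangled pair always helps, until the quantum bound is reached. The constant is optimal for $D=1$.*

*Proof.* Let $|\Psi\rangle$ and $\pm1$-valued observables $A_x,B_y$ attain $Q_D$. In Section III A, take $d=\infty$ and $r=2$. Let the $p_i$ be the vectors $(A_x\otimes I)|\Psi\rangle$ and $(I\otimes B_y)|\Psi\rangle$, regarded as real vectors.

Each $h_i$ has the form $(c_ip_i,z_i)$ with $z_i\in\mathbb R^2$. Adjoin the pair $(|00\rangle+|11\rangle)/\sqrt2$ and use the $\pm1$-valued observables
$$c_xA_x\otimes\sigma_3+I\otimes(z_{x,1}\sigma_1+z_{x,2}\sigma_2),\qquad c_yB_y\otimes\sigma_3+I\otimes(z_{y,1}\sigma_1-z_{y,2}\sigma_2),$$
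where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Their correlator is $\langle h_x,h_y\rangle$, so $h$ has value at most $Q_{2D}$.

Since $Q_{2D}\geqslant s_2$, the proof of (4) goes through with $Q_D$ and $Q_{2D}$ in place of $s_k$ and $s_n$. For $D=1$, the statement is Theorem 1 for the triple $(1,3,\infty)$. ∎

## V. Discussion

We determined the optimal constant in the three-rank inequality (4) for all dimensions, together with all possible sequences of gains. Exact values are accessible here because the constants are approached when $s_d/s_k\to1$, where fourth moments decide the problem. The least possible $s_n/s_k$ at a fixed ratio $s_d/s_k>1$ remains open. Finding the whole curve would also determine $K_G(d\mapsto k)$, where the curve ends.

We have not determined $K_G(3\mapsto2)$. Our rounding reaches the factor $0.8964$ for all directions, very close to the factor $0.8962$ used in the numerical decomposition of [5]. We therefore conjecture that (13), optimised over $w$, is an equality for $d=3$ and $n=2$. This would give $K_G(3\mapsto2)\approx1.11556$.
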